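\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\g}{\gamma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\dto}{\stackrel{\mathcal D}{\rightarrow}}

\title{Recursive Bernstein density estimators without saturation,\\
based on a Robbins--Monro scheme that smooths the residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the recursive estimation of a density supported on $[0,1]$. However smooth the density is, the Bernstein estimator of Slaoui and Jmaei (2019) is in general limited to the rate $n^{4/9}$ inside the interval, with a biased normal limit, and to the rate $n^{2/5}$ at the edges. We remove these limits by applying the Bernstein polynomial to the residual of the current estimate. For every $\beta>0$, and at every point of $[0,1]$ where the density has a Taylor expansion of order $\beta$, we prove a central limit theorem with zero mean and explicit variance at the rate $n^{\beta/(2\beta+1)}$, which no estimator can improve. A studentized version holds uniformly up to the boundary. Finally, we select the order from the data, for all $\beta>0$ at once, at the price of a $\log\log n$ factor that cannot be avoided.
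\end{abstract}

\section{Introduction}
The kernel estimators of \cite{Ros56} and \cite{Par62} are biased near the ends of the support of a density, because the kernel puts mass outside the support. When the support is $[0,1]$, Bernstein polynomials avoid this defect. Let $X_1,X_2,\ldots$ be i.i.d.\ with density $f$ on $[0,1]$. Write $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$ and
\[
T_m(x,y)=m\sum_{k=0}^{m-1}\mathbb I\Big\{\frac km<y\le\frac{k+1}m\Big\}b_k(m-1,x),\qquad K_mg(x)=\int_0^1T_m(x,y)g(y)\,dy .
\]
The estimator of \cite{Vit75} is the average of the $T_m(x,X_i)$, and its bias $K_mf(x)-f(x)$ is of order $m^{-1}$. \cite{Leb10} lowered the bias to $m^{-2}$ with the kernel $2T_m-T_{m/2}$, and \cite{Kak14} studied other corrections of the same order. See \cite{Oui21} for a review and for the multivariate case.

\cite{SJ19} made Leblanc's estimator recursive through the scheme of \cite{Rob51}:
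\begin{equation}\label{eq:SJ}
\bar f_n(x)=(1-\g_n)\bar f_{n-1}(x)+\g_nZ_n(x),\qquad Z_n(x)=2T_{m_n}(x,X_n)-T_{m_n/2}(x,X_n).
\end{equation}
Their main theorem assumes that $f\in C^4[0,1]$ and $x\in(0,1)$. It states that, if $\g_n^{-1/2}m_n^{-9/4}\to c$, then $\g_n^{-1/2}m_n^{-1/4}(\bar f_n(x)-f(x))$ has a normal limit with mean proportional to $c\Delta_2(x)$, where $\Delta_2$ is a combination of $f''$, $f^{(3)}$ and $f^{(4)}$. When $f(x)\Delta_2(x)\neq0$, the best rate is therefore $n^{4/9}$, and at the edges their expansions give $n^{2/5}$. The estimator is \emph{saturated}: more smoothness does not improve these rates. Corrections of higher order, as in \cite{But53} or, for asymmetric kernels, \cite{Iga20}, postpone saturation without removing it (Subsection~\ref{sub:classical}).

The cause is that the mean increment of \eqref{eq:SJ} vanishes at $\E Z_n$ and not at $f$. We study instead the recursion
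\begin{equation}\label{eq:rec}
f_0\equiv1,\qquad f_n(x)=f_{n-1}(x)+\g_n\big[T_{m_n}(x,X_n)-K_{m_n}f_{n-1}(x)\big].
\end{equation}
It has the form \eqref{eq:SJ}, with the correction $T_{m_n}-T_{m_n/2}$ replaced by $f_{n-1}-K_{m_n}f_{n-1}$. Its mean increment is $\g_nK_{m_n}(f-f_{n-1})$, so $f$ is an exact root for every order. The estimator $f_n$ is a polynomial, it integrates to one, and it involves only Vitale's nonnegative kernel.

Our main aim is to show that \eqref{eq:rec} never saturates. For every smoothness $\beta>0$ and every $x\in[0,1]$ we obtain a centred normal limit at the optimal rate $n^{\beta/(2\beta+1)}$, and the stepsize $\g_n=1/n$ suits all cases. For $f\in C^4[0,1]$ this removes the asymptotic bias from the theorem of \cite{SJ19}, raises the rate at the edges from $n^{2/5}$ to $n^{4/9}$, and allows an arbitrarily small limiting variance.

Smoothing a residual is an old idea. With a fixed order and the whole sample it leads to the iterated Bernstein operators of \cite{Fel79} and \cite{Gon94}, which \cite{Man15} applied to density estimation, and to $L_2$ boosting \citep{Cor08}. Residuals are corrected on finer and finer scales in multilevel interpolation \citep{Flo96}, and one observation at a time in stochastic gradient methods with a fixed kernel \citep{Die16}. The rate $n^{\beta/(2\beta+1)}$ itself is reached by online estimators built on higher-order kernels or orthogonal series \citep{Gu12,Qua22}. What is new here is the limit theory for \eqref{eq:rec}. The operators $K_m$ are not self-adjoint, they do not commute, and their resolution changes near the edges, so the usual spectral arguments are not available. We replace them by a pointwise stability estimate, Lemma~\ref{lem:stab}.

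Section~\ref{sec:ass} sets out the assumptions and Section~\ref{sec:main} the results. Section~\ref{sec:app} deals with computation and with the choice of the order, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Assumptions and Notations}\label{sec:ass}
\begin{defi}
A positive sequence $(u_n)$ belongs to $\RV(\nu)$ if $u_{\lceil tn\rceil}/u_n\to t^\nu$ for every $t>0$.
\end{defi}
These are the regularly varying sequences. They include the class $\mathcal{GS}(\nu)$ used by \cite{SJ19}, as well as integer sequences such as $\lceil n^\nu\rceil$, $\nu>0$. For a point $x\in[0,1]$ and an order $(m_n)\in\RV(a)$, the effective bandwidth and its exponent are
\[
(h_n,\rho)=\begin{cases}(m_n^{-1/2},\,a/2)&\text{if }x\in(0,1),\\ (m_n^{-1},\,a)&\text{if }x\in\{0,1\}.\end{cases}
\]
Our assumptions involve a real number $\beta>0$.
\begin{description}
\item[$(A1)$] There is a polynomial $P$ with $P(x)=f(x)$ and $f(y)-P(y)=o(|y-x|^\beta)$ as $y\to x$ in $[0,1]$.
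\item[$(A2)$] $\g_n\in(0,1]$ for $n\ge1$, and $n\g_n\to\g_0\in(0,\infty)$.
\item[$(A3)$] $(m_n)\in\RV(a)$ is a nondecreasing sequence of positive integers, and $0<\rho<1$.
\item[$(A4)$] $\g_0>\min\big(\rho\beta,(1-\rho)/2\big)$.
\end{description}
For statements on the whole interval, $(A1)$ is replaced by its uniform version.
\begin{description}
\item[$(A'1)$] With $r=\lfloor\beta\rfloor$, $f\in C^r[0,1]$ and $\sup_{|y-z|\le t}|f^{(r)}(y)-f^{(r)}(z)|=o(t^{\beta-r})$ as $t\to0$.
\end{description}
\begin{itemize}
\item $(A1)$ concerns the single point $x$. Elsewhere $f$ may be discontinuous or unbounded.
\item For an integer $\beta$, $(A'1)$ means $f\in C^\beta[0,1]$. The case $\beta=4$ is the assumption of \cite{SJ19}.
\item For $\beta=4$ and $x\in(0,1)$, $(A4)$ is their condition $\g_0>\min(2a,(2-a)/4)$. Any $\g_0\ge1/2$ satisfies $(A4)$ for all $\beta$, $a$ and $x$.
\end{itemize}

We put $\psi(x)=(4\pi x(1-x))^{-1/2}$ and $C_1=\int_0^1f\psi$. The variance constant in the interior is
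\begin{equation}\label{eq:V}
V=\frac{\g_0}{\sqrt\pi}\int_0^1\!\!\int_{\mathbb R}\exp\Big(-\omega^2t^{-a}-2\g_0\int_t^1e^{-\omega^2s^{-a}/2}\,\frac{ds}s\Big)\,d\omega\,\frac{dt}{t^2}.
\end{equation}
For transition densities $(Q_t)_{0<t\le1}$, composed by $(QQ')(u,z)=\int Q(u,y)Q'(y,z)dy$, let
\begin{equation}\label{eq:Lambda}
\Lambda_t(z)=\sum_{r\ge0}(-\g_0)^r\int_{t<t_1<\dots<t_r<1}(Q_{t_r}\cdots Q_{t_1}Q_t)(0,z)\,\frac{dt_1\cdots dt_r}{t_1\cdots t_r}.
\end{equation}
The term $r=0$ is $Q_t(0,z)$, and the series converges in $L^1$. The variance constant at the edges is $V_e=\g_0\int_0^1\|\Lambda_t\|_2^2\,t^{-2}dt$, computed with the Poisson kernels
\begin{equation}\label{eq:Pois}
Q_t(u,z)=t^ae^{-t^au}\,\frac{(t^au)^{\lfloor t^az\rfloor}}{\lfloor t^az\rfloor!},\qquad u,z\ge0.
\end{equation}
Both constants depend only on $(a,\g_0)$. Finally, let $\Phi_{n,n}=I$ and
\[
\Phi_{k,n}=(I-\g_nK_{m_n})\cdots(I-\g_{k+1}K_{m_{k+1}}),\qquad W_{k,n}(\cdot,y)=\Phi_{k,n}T_{m_k}(\cdot,y).
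\]
Solving \eqref{eq:rec} gives
\begin{equation}\label{eq:sum}
f_n(x)=(\Phi_{0,n}1)(x)+\sum_{k=1}^n\xi_{k,n},\qquad \xi_{k,n}=\g_kW_{k,n}(x,X_k).
\end{equation}
We estimate the variance of this sum by $S_n^2(x)=\sum_{k=1}^n\xi_{k,n}^2$.

\section{Main results}\label{sec:main}
We first give the bias and the variance of $f_n$, then its mean integrated squared error ($MISE$), and then its limit law.

\subsection{Within the interval $[0,1]$}
\begin{prop}\label{prop:in}
Let $x\in(0,1)$ and assume $(A1)$--$(A3)$.
\begin{enumerate}
\item If $\g_0>a\beta/2$, then $Bias[f_n(x)]=o(m_n^{-\beta/2})$.
\item If $\g_0>(2-a)/4$, then $0<V<\infty$ and $Var[f_n(x)]=\g_nm_n^{1/2}\big(Vf(x)\psi(x)+o(1)\big)$.
\end{enumerate}
\end{prop}

\subsection{The edges of the interval $[0,1]$}
\begin{prop}\label{prop:edge}
Let $x\in\{0,1\}$ and assume $(A1)$--$(A3)$.
\begin{enumerate}
\item If $\g_0>a\beta$, then $Bias[f_n(x)]=o(m_n^{-\beta})$.
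\item If $\g_0>(1-a)/2$, then $0<V_e<\infty$ and $Var[f_n(x)]=\g_nm_n\big(V_ef(x)+o(1)\big)$.
\end{enumerate}
\end{prop}
For $f\in C^4[0,1]$ and $\g_0>4a$, the bias is thus $o(m_n^{-2})$ inside the interval and $o(m_n^{-4})$ at the edges. That of \eqref{eq:SJ} is of order $m_n^{-2}$ in both cases.

\subsection{$MISE$ and weak convergence of the recursive estimator $f_n$}
\begin{prop}\label{prop:mise}
Assume $(A'1)$, $(A2)$, and $(A3)$ with $\rho=a/2$. If $\g_0>\max(a\beta/2,(2-a)/4)$, then
\[
MISE[f_n]=VC_1\g_nm_n^{1/2}+o\big(\g_nm_n^{1/2}+m_n^{-\beta}\big).
\]
\end{prop}

The next theorem is our main result.

\begin{theor}[Weak pointwise convergence rate]\label{th:clt}
Let $x\in[0,1]$ and assume $(A1)$--$(A4)$. Put $\sigma^2(x)=Vf(x)\psi(x)$ if $x\in(0,1)$, and $\sigma^2(x)=V_ef(x)$ if $x\in\{0,1\}$.
\begin{enumerate}
\item If $\g_n^{-1/2}h_n^{\beta+1/2}$ is bounded, then
\[
\g_n^{-1/2}h_n^{1/2}\big(f_n(x)-f(x)\big)\dto\mathcal N\big(0,\sigma^2(x)\big).
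\]
If moreover $f(x)>0$, then $(f_n(x)-f(x))/S_n(x)\dto\mathcal N(0,1)$.
\item If $\g_n^{-1/2}h_n^{\beta+1/2}\to\infty$, then $h_n^{-\beta}(f_n(x)-f(x))\to0$ in quadratic mean.
\end{enumerate}
\end{theor}
For $\beta=4$ and $x\in(0,1)$, the two regimes are those of Theorem~1 of \cite{SJ19}, and the term in $\Delta_2(x)$ has disappeared from both limits. Substituting powers of $n$ for the stepsize and the order gives the following.

\begin{coro}\label{cor}
Let $\g_n=1/n$ and $m_n=\lceil\kappa n^a\rceil$, where $\kappa>0$ is arbitrary.
\begin{enumerate}
\item Under $(A1)$,
\[
n^{\frac\beta{2\beta+1}}\big(f_n(x)-f(x)\big)\dto
\begin{cases}\mathcal N\big(0,\kappa^{1/2}Vf(x)\psi(x)\big)&\text{if }x\in(0,1)\text{ and }a=\frac2{2\beta+1},\\[2pt]
\mathcal N\big(0,\kappa V_ef(x)\big)&\text{if }x\in\{0,1\}\text{ and }a=\frac1{2\beta+1}.\end{cases}
\]
\item Under $(A'1)$ and with $a=2/(2\beta+1)$, $n^{2\beta/(2\beta+1)}MISE[f_n]\to\kappa^{1/2}VC_1$.
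\item If $f\in C^\infty[0,1]$, Part 1 of Theorem~\ref{th:clt} applies for every $a\in(0,1)$ and every $x\in[0,1]$. The rate is $n^{1/2-a/4}$ in the interior and $n^{1/2-a/2}$ at the edges.
\end{enumerate}
\end{coro}

As for \eqref{eq:SJ}, the best order depends on the point. An order that interpolates between the two choices above also covers the points which approach an edge as $n$ grows.

\begin{theor}[Uniformity up to the boundary]\label{th:unif}
Assume $(A'1)$. At the point $x$, compute $f_n(x)$ and $S_n(x)$ with $\g_k=1/k$ and
\[
m_k=\big\lceil x(1-x)k^{2/(2\beta+1)}+k^{1/(2\beta+1)}\big\rceil .
\]
Then $\sup_{x\in[0,1]}\E(f_n(x)-f(x))^2=O(n^{-2\beta/(2\beta+1)})$. If $f>0$ on $[0,1]$, the Kolmogorov distance between the law of $(f_n(x)-f(x))/S_n(x)$ and $\mathcal N(0,1)$ tends to $0$ uniformly in $x\in[0,1]$.
\end{theor}

The classical lower bound of \cite{Far72} lets the density vary with $n$, whereas it is fixed in Theorem~\ref{th:clt}. Part 1 below shows that the rate of Corollary~\ref{cor} is also optimal for a fixed density. Part 2 concerns an unknown $\beta$, and will be matched in Subsection~\ref{sub:order}.

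\begin{theor}[Optimality]\label{th:low}
Let $x\in[0,1]$, let $\hat f_n(x)$ be any sequence of estimators, recursive or not, and let $(\ell_n)$ be a positive sequence.
\begin{enumerate}
\item If $\ell_n\to0$, then for every $\beta>0$ there is a positive density satisfying $(A'1)$ for which $(n/\ell_n)^{\beta/(2\beta+1)}(\hat f_n(x)-f(x))$ is not bounded in probability.
\item If $\ell_n=o(\log\log n)$, the same conclusion holds for at least one $\beta$ in every nondegenerate compact interval $B_0\subset(0,\infty)$.
\end{enumerate}
\end{theor}

\subsection{Comparison with some classical Bernstein density estimators}\label{sub:classical}
\subsubsection{Corrections of second order}
For $f\in C^4[0,1]$, the estimator \eqref{eq:SJ} and the non-recursive estimators of \cite{Leb10} and \cite{Kak14} have an optimal $MISE$ of the form $c(f)n^{-8/9}(1+o(1))$. Here $c(f)>0$ unless the leading bias term vanishes identically. By Corollary~\ref{cor}, $f_n$ has a smaller asymptotic $MISE$ as soon as $\kappa^{1/2}VC_1<c(f)$.

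\begin{rem}
Like the expansions it is compared with, this statement holds for each fixed $f$. It is not uniform over a ball of $C^4[0,1]$; see \cite{Bro97} on this distinction.
\end{rem}

\subsubsection{Corrections of higher order}
A combination of sufficiently many Bernstein kernels can handle a given $\beta$, but no combination satisfies Part 3 of Corollary~\ref{cor}. Indeed, take $\g_n=1/n$, $m_n=\lceil n^a\rceil$ and $Z_n(x)=\sum_{i=1}^rc_iT_{l_im_n}(x,X_n)$ in \eqref{eq:SJ}, with distinct positive integers $l_i$ and $\sum_ic_i=1$. A Vandermonde determinant shows that $\sum_ic_il_i^{-j}\ne0$ for some $j\in\{1,\dots,r\}$. Let $x\in(0,1)$ and let $f(y)$ be proportional to $1+(y-x)^{2j}$. The convergence of the standardized binomial moments gives $K_mf(x)-f(x)\sim cm^{-j}$ with $c>0$. If $a<2/(4r+1)$, the bias is then of exact order $n^{-aj}$, and it dominates the standard deviation, which is $O(n^{a/4-1/2})$.

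\section{Applications}\label{sec:app}
\paragraph{Computational cost}
In terms of $F_n(x)=\int_0^xf_n$, the recursion \eqref{eq:rec} reads
\[
F_n(x)=F_{n-1}(x)+\g_n\sum_{k=0}^{m_n}\Big[\mathbb I\{X_n\le k/m_n\}-F_{n-1}(k/m_n)\Big]b_k(m_n,x).
\]
It suffices to store the $m_n+1$ Bernstein coefficients of $F_n$. An update of the whole curve takes $O(m_n^2)$ operations, and no past observation is needed.

\subsection{Confidence intervals}
Under the conditions for the studentized limit in Theorem~\ref{th:clt} or Theorem~\ref{th:unif}, the interval $f_n(x)\pm1.96\,S_n(x)$ has asymptotic level $95\%$ at the optimal rate, with no estimate of the bias. The standard error is recursive too. We have $S_n^2(x)=G_n(x,x)$, where $G_0=0$ and
\[
G_n=\big[(I-\g_nK_{m_n})\otimes(I-\g_nK_{m_n})\big]G_{n-1}+\g_n^2\,T_{m_n}(\cdot,X_n)\otimes T_{m_n}(\cdot,X_n).
\]

\subsection{Order selection method}\label{sub:order}
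Since \eqref{eq:rec} does not saturate, the exponent $a$ can be selected without an upper bound on $\beta$. We use the method of \cite{Lep90}, in the form of intersecting intervals due to \cite{Gol97}.

For $l\ge0$, let $N_l=2^{2^l}$ and $\mathcal A_l=\{i2^{-l}:1\le i\le2^{l+1}\}$. For each $a\in\mathcal A_l$, run \eqref{eq:rec} until time $N_{l+2}$ with
\[
m_k=\lceil k^a\rceil,\qquad \g_k=k^{-1}\mathbb I\{k>N_l\}.
\]
Only $O(\log n)$ recursions are active at time $n$. For $N_{l+1}\le n<N_{l+2}$, denote the outputs of generation $l$ by $f_{n,a}$ and $S_{n,a}$. Put $h_{n,a}=n^{-a/2}$ if $x\in(0,1)$ and $h_{n,a}=n^{-a}$ otherwise. Call $a\in\mathcal A_l$ admissible if $nh_{n,a}\ge(\log n)^2$, and let $\mathcal J_{n,a}$ be the closed interval with centre $f_{n,a}(x)$ and radius
\[
R_{n,a}=3\Big[\Big(S_{n,a}^2(x)+\frac1{nh_{n,a}}\Big)\log\log n\Big]^{1/2}.
\]
Let $\hat a$ be the smallest admissible $a$ such that the $\mathcal J_{n,a'}$, for admissible $a'\ge a$, have a nonempty intersection. Define $f_n^*(x)$ as the midpoint of this intersection. It is well defined for large $n$, and involves no unknown constant.

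\begin{theor}\label{th:adapt}
For every $x\in[0,1]$, every $\beta>0$ and every density satisfying $(A1)$,
\[
f_n^*(x)-f(x)=O_{\PP}\Big(\big(n^{-1}\log\log n\big)^{\beta/(2\beta+1)}\Big).
\]
\end{theor}
By Theorem~\ref{th:low}, the factor $\log\log n$ cannot be replaced by one of smaller order. The same factor appears in adaptive testing at a point \citep{Arm15}. The larger factor $\log n$ of \cite{Lep90} concerns moments of the error, and not rates in probability.

\section{Conclusion}\label{sec:conc}
Applying the Bernstein polynomial to the residual makes the unknown density an exact root of the Robbins--Monro scheme. The resulting estimator has a centred normal limit at the optimal rate for every degree of smoothness, at the edges as well as inside the interval, and both its standard error and its order can be computed recursively.

Some limitations remain. Like \eqref{eq:SJ}, the estimator can take negative values. We have not treated stepsizes with $n\g_n\to\infty$. Finally, our comparisons are asymptotic, and Fatou's lemma shows that $V\to\infty$ as $a\to0$, so large samples may be needed to profit from a very high smoothness.

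\appendix
\section{Proofs}\label{sec:proofs}
The letters $C$ and $c$ denote positive constants which may change from line to line and never depend on $k$, $n$ or $m$. We write $\pi_{k,n}=\exp(-\sum_{i=k+1}^n\g_i)$ for $0\le k\le n$.

\subsection{Technical lemmas}
We use two standard properties of $(u_n)\in\RV(\nu)$ \citep[Sections 1.5 and 1.9]{Bin87}. First, $u_k/u_n\to t^\nu$ when $k/n\to t>0$. Second, for each $\eta>0$, Potter's bound $u_k/u_n\le C(k/n)^{\nu-\eta}$ holds for $1\le k\le n$. Our first lemma is a variant of one in \cite{Mok09}.

\begin{lem}\label{lem:rv}
Assume $(A2)$. Let $(u_n)\in\RV(-\nu)$ and $l>0$, with $l\g_0>\nu$. There is $\eta\in(0,1)$ such that $\pi_{k,n}^lu_k\le C(k/n)^\eta u_n$ for $1\le k\le n$. Consequently, for every sequence $\epsilon_k\to0$,
\[
\sum_{k=1}^n\frac{\pi_{k,n}^lu_k}k=O(u_n),\qquad \pi_{0,n}^l+\sum_{k=1}^n\frac{\pi_{k,n}^lu_k|\epsilon_k|}k=o(u_n).
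\]
\end{lem}
\begin{proof}
For each $\eta'>0$, $(A2)$ gives $\pi_{k,n}\le C(k/n)^{\g_0-\eta'}$. Combine this with Potter's bound and sum over $k$.
\end{proof}

The resolution of $T_m$ at $x$ is measured by
\[
\delta_m(x)=\Big(\frac{x(1-x)}m+\frac1{m^2}\Big)^{1/2},\qquad D_m(x,y)=1+\frac{|x-y|}{\delta_m(x)}.
\]

\begin{lem}\label{lem:kernel}
Let $j\ge0$ be an integer. The following hold for all $m\ge1$ and $x,y\in[0,1]$.
\begin{enumerate}
\item $|\partial_x^jT_m(x,y)|\le C_j\,\delta_m(x)^{-j-1}e^{-|x-y|/\delta_m(x)}$.
\item There are $\lambda\in[0,1]$ with $1-\lambda\le j^2/m$ and a random variable $Y\in[0,1]$ such that $(K_mg)^{(j)}(x)=\lambda\,\E g^{(j)}(Y)$ for all $g\in C^j[0,1]$, and $\E|Y-x|^q\le C_{j,q}\,\delta_m(x)^q$ for all $q>0$.
\end{enumerate}
\end{lem}
\begin{proof}
If $j\ge m$, the derivatives vanish, and we take $\lambda=0$ and $Y=x$. Let $j<m$, and put $\varphi^2=x(1-x)$ and $\mu=m\delta_m(x)=(m\varphi^2+1)^{1/2}\ge1$.

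1. Let $k/m<y\le(k+1)/m$. Take $z=r+it$, with $|t|\le\pi$, $|r|=1/\mu$ and $r(k-mx)\ge0$. We differentiate $\sum_lb_l(m-1,x)e^{lz}=(1-x+xe^z)^{m-1}$ in $x$ and use Fourier inversion:
\[
|\partial_x^jb_k(m-1,x)|\le m^je^{-kr}\int_{-\pi}^\pi|e^z-1|^j\,|1-x+xe^z|^{m-1-j}dt .
\]
We have $|1-x+xe^z|^2=(1-x+xe^r)^2-2\varphi^2e^r(1-\cos t)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $1-x+xe^r\le e^{xr+\varphi^2r^2}$. Hence $|1-x+xe^z|\le\exp(xr+\varphi^2r^2-c\varphi^2t^2)$. This exponent is bounded and $m\varphi^2=\mu^2-1$, so
\[
|1-x+xe^z|^{m-1-j}\le C_j\exp(mxr-c\mu^2t^2).
\]
Since $|e^z-1|\le C(\mu^{-1}+|t|)$, we get $|\partial_x^jb_k(m-1,x)|\le C_jm^j\mu^{-j-1}e^{-|k-mx|/\mu}$. It remains to multiply by $m$ and to use $|k-mx|\ge m|x-y|-1$.

2. Let $U_0,\dots,U_j$ be uniform on $[0,1]$ and $B$ be binomial with parameters $(m-1-j,x)$, all independent. The Bernstein coefficients of $K_mg$ are $\E g((k+U_0)/m)$, and their $j$th forward differences are $m^{-j}\E g^{(j)}((k+U_0+\dots+U_j)/m)$. The formula for the derivatives of a Bernstein polynomial gives the representation, with
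\[
\lambda=\prod_{i=1}^j(1-i/m),\qquad Y=(B+U_0+\dots+U_j)/m .
\]
Finally $m|Y-x|\le|B-\E B|+j+1$, and $\E|B-\E B|^q\le C_q\mu^q$ by Rosenthal's inequality.
\end{proof}

From $|\delta_m(x)^2-\delta_m(y)^2|\le|x-y|/m$ and $\delta_m\ge1/m$ we obtain
\[
|\delta_m(x)-\delta_m(y)|\le\min\big(\delta_m(x),\delta_m(y)\big)\,|x-y|/\delta_m(x).
\]
This gives the first of the following inequalities, which implies the other two:
\begin{equation}\label{eq:D}
\Big(\frac{\delta_m(y)}{\delta_m(x)}\Big)^{\pm1}\le D_m(x,y),\qquad D_m(y,x)\le D_m(x,y)^2,\qquad D_m(z,y)\le D_m(z,x)D_m(x,y).
\end{equation}
Call a positive function $w$ \emph{$(m,p)$-moderate} if $w(y)\le w(x)D_m(x,y)^p$ for all $x,y\in[0,1]$. To obtain uniform constants, we work under a non-asymptotic condition: for some $\Gamma\ge1$ and $\theta>0$,
\begin{equation}\label{eq:H}
0\le\g_n\le\min(1,\Gamma/n),\qquad m_k/m_n\le\min\big(1,\Gamma(k/n)^{4\theta}\big)\qquad(1\le k\le n).\tag{H}
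\end{equation}
By Potter's bound, $(A2)$ and $(A3)$ imply \eqref{eq:H}.

The triangle inequality only bounds the norm of $\Phi_{k,n}$ by $1/\pi_{k,n}$, which grows with $n$. The key lemma shows that, on functions which are smooth at the scale $\delta_{m_k}$, it acts like the decaying factor $\pi_{k,n}$.

\begin{lem}\label{lem:stab}
Assume \eqref{eq:H}, and let $J=\lceil2\Gamma/\theta\rceil$ and $k\ge1$. Let $w$ be $(m_k,p)$-moderate, and let $g\in C^J[0,1]$ satisfy $|g^{(j)}|\le w\,\delta_{m_k}^{-j}$ for $0\le j\le J$. Then
\[
|\Phi_{k,n}g|\le C\pi_{k,n}\,w\qquad\text{for all }n\ge k,
\]
where $C$ depends only on $\Gamma$, $\theta$ and $p$.
\end{lem}
\begin{proof}
Write $\delta=\delta_{m_k}$, $[u]_j=\sup_x\delta(x)^j|u^{(j)}(x)|/w(x)$, and $\varepsilon_i=(m_k/m_i)^{1/2}$ for $i>k$. Then $\delta_{m_i}\le\varepsilon_i\delta$ and $1/m_i\le\varepsilon_i\le1$. By \eqref{eq:H},
\begin{equation}\label{eq:summable}
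\sum_{i>k}\g_i\varepsilon_i(i/k)^\theta\le Ck^\theta\sum_{i>k}i^{-1-\theta}\le C .
\end{equation}

\emph{One step.} Take $Y$ from Lemma~\ref{lem:kernel} with $m=m_i$, and let $U=|Y-x|/\delta_{m_i}(x)$, whose moments are bounded. By \eqref{eq:D}, for every $z$ between $x$ and $Y$,
\[
|u^{(j)}(z)|\le[u]_j\,w(x)\delta(x)^{-j}(1+\varepsilon_iU)^{p+j}.
\]
Taking $j=J$ and $z=Y$ gives the first inequality below. The second follows from the mean value theorem, the same bound for $u^{(j+1)}$, $|Y-x|\le\varepsilon_iU\delta(x)$ and $1-\lambda\le j^2\varepsilon_i$:
\begin{equation}\label{eq:step}
[K_{m_i}u]_J\le(1+C\varepsilon_i)[u]_J,\qquad [K_{m_i}u-u]_j\le C\varepsilon_i\big([u]_j+[u]_{j+1}\big)\quad(j<J).
\end{equation}

\emph{Descending induction.} Let $g_i=\Phi_{k,i}g$. We show, for $j=J,J-1,\dots,0$, that
\begin{equation}\label{eq:ind}
[g_n]_j\le C\pi_{k,n}(n/k)^{j\theta}\qquad\text{for all }n\ge k.
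\end{equation}
By \eqref{eq:step}, $[g_i]_J\le(1+\g_i+C\g_i\varepsilon_i)[g_{i-1}]_J$, so $[g_n]_J\le C/\pi_{k,n}$ by \eqref{eq:summable}. Since $\pi_{k,n}^{-2}\le(n/k)^{2\Gamma}\le(n/k)^{J\theta}$, this proves \eqref{eq:ind} for $j=J$.

Suppose that \eqref{eq:ind} holds for $j+1$. From $g_i=(1-\g_i)g_{i-1}-\g_i(K_{m_i}g_{i-1}-g_{i-1})$ and \eqref{eq:step},
\[
[g_i]_j\le e^{-\g_i+C\g_i\varepsilon_i}[g_{i-1}]_j+C\g_i\varepsilon_i[g_{i-1}]_{j+1}.
\]
We iterate this inequality, and use $\pi_{k,i-1}\pi_{i,n}\le e\,\pi_{k,n}$ and \eqref{eq:summable}:
\[
[g_n]_j\le C\pi_{k,n}\Big(1+\sum_{i=k+1}^n\g_i\varepsilon_i(i/k)^{(j+1)\theta}\Big)\le C\pi_{k,n}(n/k)^{j\theta}.
\]
The case $j=0$ of \eqref{eq:ind} is the lemma.
\end{proof}

\begin{lem}\label{lem:basic}
Assume \eqref{eq:H} and write $d_k=\delta_{m_k}(x)$. For every $q\ge0$ there is $C=C(\Gamma,\theta,q)$ such that
\begin{equation}\label{eq:W}
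|W_{k,n}(x,y)|\le C\pi_{k,n}\,d_k^{-1}\big(1+|x-y|/d_k\big)^{-q}.
\end{equation}
Under $(A1)$ there is a bounded function $\epsilon$, with $\epsilon(d)\to0$ as $d\to0$, such that
\begin{gather}
|Bias[f_n(x)]|\le C\pi_{0,n}+C\sum_{k=1}^n\g_k\pi_{k,n}\,\epsilon(d_k)\,d_k^\beta,\label{eq:bias}\\
|\xi_{k,n}|\le C\g_k\pi_{k,n}/d_k,\qquad \E|\xi_{k,n}|\le C\g_k\pi_{k,n},\qquad \E\xi_{k,n}^2\le C\g_k^2\pi_{k,n}^2/d_k.\label{eq:xi}
\end{gather}
The function $\epsilon$ does not depend on the stepsizes and orders, and $C$ depends on them only through $(\Gamma,\theta)$. Under $(A'1)$, both can be chosen independent of $x$.
\end{lem}
\begin{proof}
Fix $y$, and drop the index $m_k$ from $\delta$ and $D$. By \eqref{eq:D}, $w(x)=\delta(x)^{-1}D(y,x)^{-2q}$ is $(m_k,1+4q)$-moderate, and
\[
D(x,y)^{-4q}\le D(y,x)^{-2q}\le D(x,y)^{-q}.
\]
By the left inequality and Lemma~\ref{lem:kernel}, Lemma~\ref{lem:stab} applies to a constant multiple of $T_{m_k}(\cdot,y)$. The right inequality then gives \eqref{eq:W}.

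Summing $\Phi_{k,n}-\Phi_{k-1,n}=\g_k\Phi_{k,n}K_{m_k}$ over $k$ gives $\sum_k\g_k\Phi_{k,n}K_{m_k}P=P-\Phi_{0,n}P$. As $P(x)=f(x)$, it follows from \eqref{eq:sum} that
\[
Bias[f_n(x)]=\Phi_{0,n}(1-P)(x)+\sum_{k=1}^n\g_k\int_0^1W_{k,n}(x,y)\big(f(y)-P(y)\big)dy .
\]
By Lemma~\ref{lem:kernel}, each derivative of $(I-\g_1K_{m_1})(1-P)$ has at most twice the supremum norm of the same derivative of $1-P$. Lemma~\ref{lem:stab}, with $k=1$ and constant $w$, therefore bounds the first term by $C\pi_{1,n}\le Ce\,\pi_{0,n}$. By \eqref{eq:W}, we obtain \eqref{eq:bias} with
\[
\epsilon(d)=d^{-\beta-1}\int_0^1\frac{|f(y)-P(y)|}{(1+|x-y|/d)^{\beta+2}}dy
\le C\sup_{0<|y-x|\le t}\frac{|f(y)-P(y)|}{|y-x|^\beta}+\frac{d\,\|f-P\|_1}{t^{\beta+2}}
\]
for every $t>0$. Thus $\epsilon$ is bounded and tends to $0$ with $d$. As $f$ is continuous at $x$, the same splitting gives
\begin{equation}\label{eq:cont}
d^{-1}\int_0^1\big(1+|x-y|/d\big)^{-2}|f(y)-f(x)|\,dy\to0\qquad(d\to0).
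\end{equation}
The first two bounds in \eqref{eq:xi} follow from \eqref{eq:W} and \eqref{eq:cont}, and the third is their product. Under $(A'1)$, $f$ is bounded, the Taylor polynomials $P$ of degree $\lfloor\beta\rfloor$ have bounded coefficients, and their remainders are $o(|y-x|^\beta)$ uniformly. All bounds are then uniform in $x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:in} and Proposition~\ref{prop:edge}}
For fixed $x$, the ratio $d_k/h_k$ is bounded away from $0$ and $\infty$. If $\g_0>\rho\beta$, then \eqref{eq:bias} and Lemma~\ref{lem:rv} give $Bias[f_n(x)]=o(h_n^\beta)$. This is Part 1 of both propositions.

Now let $2\g_0>1-\rho$, and put $v_n=(nh_n)^{-1}$, which belongs to $\RV(\rho-1)$. By \eqref{eq:W}, \eqref{eq:xi}, \eqref{eq:cont} and Lemma~\ref{lem:rv} with $l=2$, both $Var[f_n(x)]$ and $\E S_n^2(x)$ are equal to
\begin{equation}\label{eq:var}
f(x)\sum_{k=1}^n\g_k^2\int_0^1W_{k,n}(x,y)^2dy+o(v_n).
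\end{equation}
Since $T_m(1-x,1-y)=T_m(x,y)$ for almost every $y$, we may assume $x<1$. Define
\[
\Lambda_{k,n}(z)=h_nW_{k,n}(x,x+h_nz),\qquad Q_{i,n}(u,z)=h_nT_{m_i}(x+h_nu,x+h_nz),
\]
with the value $0$ when an argument leaves $[0,1]$. If $x\in(0,1)$, let $Q_t(u,\cdot)$ be the normal density with mean $u$ and variance $x(1-x)t^{-a}$. If $x=0$, let $Q_t$ be given by \eqref{eq:Pois}. In both cases define $\Lambda_t$ by \eqref{eq:Lambda}. We claim that
\begin{equation}\label{eq:L2}
\|\Lambda_{\lceil nt\rceil,n}-\Lambda_t\|_2\to0\qquad\text{for each }t\in(0,1).
\end{equation}

If $i/n\to s\in(0,1]$, then $m_i/m_n\to s^a$. Hence $Q_{i,n}(u,z)\to Q_s(u,z)$ for every $u$ and almost every $z$. For $x\in(0,1)$ this is the local de Moivre--Laplace theorem, which is uniform for success probabilities near $x$. For $x=0$ it is the Poisson limit theorem. By Scheff\'e's lemma, the convergence holds in $L^1(dz)$ for each $u$. If probability densities $p_n$ converge to $p$ in $L^1$, it follows that
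\[
\|p_nQ_{i,n}-pQ_s\|_1\le\|p_n-p\|_1+\int p(u)\,\|Q_{i,n}(u,\cdot)-Q_s(u,\cdot)\|_1\,du\to0 .
\]
So every finite composition of these kernels, started at $0$, converges in $L^1$. Expanding the product $\Phi_{k,n}$, with $k=\lceil nt\rceil$, gives
\[
\Lambda_{k,n}=\sum_{r\ge0}(-1)^r\sum_{k<i_1<\dots<i_r\le n}\g_{i_1}\cdots\g_{i_r}\,(Q_{i_r,n}\cdots Q_{i_1,n}Q_{k,n})(0,\cdot).
\]
Write the inner sum as an integral, by setting $i_l=\lceil nt_l\rceil$. Since $n\g_{\lceil nt_l\rceil}\to\g_0/t_l$, dominated convergence shows that the term of index $r$ tends in $L^1$ to the corresponding term of \eqref{eq:Lambda}. Its norm is at most $(\Gamma\log(1/t))^r/r!$, so $\Lambda_{k,n}\to\Lambda_t$ in $L^1$. The functions $\Lambda_{k,n}$ are uniformly bounded by \eqref{eq:W}, and \eqref{eq:L2} follows.

The sum in \eqref{eq:var} equals
\[
v_n\int_0^1(n\g_{\lceil nt\rceil})^2\,\|\Lambda_{\lceil nt\rceil,n}\|_2^2\,dt .
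\]
By \eqref{eq:W} and Lemma~\ref{lem:rv}, the integrand is at most $C(n/k)\pi_{k,n}^2v_k/v_n\le Ct^{\eta-1}$, where $k=\lceil nt\rceil$. Dominated convergence yields
\[
Var[f_n(x)]=\frac{\g_n}{h_n}\Big(f(x)\,\g_0\int_0^1\|\Lambda_t\|_2^2\,\frac{dt}{t^2}+o(1)\Big),
\]
with a finite integral. The integral is positive, because $\int\Lambda_t=t^{\g_0}\neq0$. This completes the proof of Proposition~\ref{prop:edge}.

For $x\in(0,1)$, the $Q_t$ are convolution kernels, and \eqref{eq:Lambda} becomes an exponential series after Fourier transformation. At the frequency $\omega/\sqrt{x(1-x)}$, the transform of $\Lambda_t$ is
\[
\exp\Big(-\frac{\omega^2t^{-a}}2-\g_0\int_t^1e^{-\omega^2s^{-a}/2}\,\frac{ds}s\Big).
\]
Plancherel's identity gives $\g_0\int_0^1\|\Lambda_t\|_2^2\,t^{-2}dt=V\psi(x)$, which proves Proposition~\ref{prop:in}.\qed

\subsection{Proof of Proposition~\ref{prop:mise}}
Lemma~\ref{lem:basic} is uniform in $x$, and $(x(1-x)/m_k)^{1/2}\le d_k\le2m_k^{-1/2}$. By Lemma~\ref{lem:rv}, the bias is therefore $o(m_n^{-\beta/2})$ uniformly in $x$, and $Var[f_n(x)]\le C\g_nm_n^{1/2}\psi(x)$. As $\psi$ is integrable, the result follows from Proposition~\ref{prop:in} by dominated convergence.\qed

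\subsection{Proof of Theorem~\ref{th:clt}}
1. The hypothesis says that $h_n^\beta=O(v_n^{1/2})$. It forces $\rho\beta\ge(1-\rho)/2$, so $2\g_0>1-\rho$ by $(A4)$. By \eqref{eq:bias} and Lemma~\ref{lem:rv} with $u_n=v_n^{1/2}$, the bias is $o(v_n^{1/2})$. By Propositions~\ref{prop:in} and~\ref{prop:edge}, $\g_n^{-1}h_nVar[f_n(x)]\to\sigma^2(x)$. Since $v_k\to0$, \eqref{eq:xi} and Lemma~\ref{lem:rv} give
\[
v_n^{-1/2}\max_{k\le n}\|\xi_{k,n}\|_\infty\le C\max_{k\le n}\pi_{k,n}v_kv_n^{-1/2}\le C\max_{k\le n}(k/n)^\eta v_k^{1/2}\to0 .
\]
The summands in \eqref{eq:sum} are independent, so Lindeberg's theorem gives the first limit. (If $f(x)=0$, it follows from Chebyshev's inequality.) Moreover,
\[
Var[S_n^2(x)]\le\max_{k\le n}\|\xi_{k,n}\|_\infty^2\,\E S_n^2(x)=o(v_n^2).
\]
In view of \eqref{eq:var}, $\g_n^{-1}h_nS_n^2(x)\to\sigma^2(x)$ in probability, and the studentized limit follows.

2. Here $v_n=o(h_n^{2\beta})$, so $\rho\beta\le(1-\rho)/2$, and $(A4)$ gives $\g_0>\rho\beta$. The bias is thus $o(h_n^\beta)$. By \eqref{eq:xi} and Lemma~\ref{lem:rv} with $u_n=h_n^{2\beta}$, the variance is at most $C\sum_kk^{-1}\pi_{k,n}^2v_k=o(h_n^{2\beta})$.\qed

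\subsection{Proof of Theorem~\ref{th:unif}}
In this proof $h_k=k^{-1/(2\beta+1)}$, so that $v_n=(nh_n)^{-1}=h_n^{2\beta}$. The order $m_k$ lies between $x(1-x)h_k^{-2}+h_k^{-1}$ and twice this number. Hence $h_k/4\le d_k\le2h_k$, and \eqref{eq:H} holds for all $x$ with $\Gamma=2$ and $4\theta=1/(2\beta+1)$. Since $\pi_{k,n}\le(k+1)/(n+1)$, Lemma~\ref{lem:basic} gives, uniformly in $x$,
\[
Bias[f_n(x)]=o(v_n^{1/2}),\qquad|\xi_{k,n}|\le Cv_n,\qquad\E S_n^2(x)\le Cv_n,\qquad\sum_k(\E\xi_{k,n})^2\le C/n=o(v_n).
\]
This proves the bound on the mean squared error.

Next, $\int_0^1W_{k,n}(x,y)dy=(\Phi_{k,n}1)(x)=k/n$. By \eqref{eq:W}, there is a constant $A$ such that $\int_{|y-x|>Ah_n}|W_{k,n}(x,y)|dy\le1/4$ for all $x$ and all $k\in[n/2,n]$. For these $k$, the Cauchy--Schwarz inequality gives $\int_0^1W_{k,n}(x,y)^2dy\ge1/(32Ah_n)$. If $\min f>0$, it follows that $\E S_n^2(x)\ge cv_n$, and so $Var[f_n(x)]/\E S_n^2(x)\to1$ uniformly. Also $Var[S_n^2(x)]\le Cv_n^3$. Along any sequence of points $(x_n)$, the theorems of Lindeberg and Slutsky now give the limit $\mathcal N(0,1)$. This is equivalent to the uniform convergence stated.\qed

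\subsection{Proof of Theorem~\ref{th:low}}
We superpose bumps along a sparse sequence of sample sizes. The calibration of the bumps in Part 2 follows \cite{Arm15}.

Let $\chi$ be an even $C^\infty$ function supported in $[-1,1]$, with $|\chi|\le\chi(0)=1$ and $\int\chi=0$. For small $\tau$, the function $\chi_\tau=\chi((\cdot-x)/\tau)$ has integral zero on $[0,1]$, also when $x$ is an edge. Let $g\ge1/2$ be a density. Consider $M$ densities $g+A_j\chi_{\tau_j}$ whose heights $A_j>0$ differ pairwise by a factor at least $2$. The events $\mathcal E_j=\{|\hat f_n(x)-g(x)-A_j|<A_j/3\}$ are disjoint, so $\PP_g(\mathcal E_j)\le1/M$ for some $j$. For this $j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pigeon}
\PP_{g+A_j\chi_{\tau_j}}(\mathcal E_j)^2\le\frac1M\Big(1+\int_0^1\frac{A_j^2\chi_{\tau_j}^2}g\Big)^n\le\frac{\exp(4nA_j^2\tau_j)}M .
\end{equation}

Put $g_0=1$, $\alpha_i=2^{-i-1}$ and $L_n=\log\log n$. At step $i\ge1$ we apply this argument to $g=g_{i-1}$, with a large sample size $n=n_i>n_{i-1}$ and the candidates described below. We denote the selected height and width by $A^{(i)}$ and $\tau^{(i)}$, and set $g_i=g_{i-1}+A^{(i)}\chi_{\tau^{(i)}}$. All candidate heights are at most $\alpha_i$, so $g_i\ge1/2$.
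\begin{itemize}
\item For Part 1, take $M=i$, $\tau_j=n^{-1/(2\beta+1)}$ and $A_j=\alpha_i2^{-j}\tau_j^\beta$ for $1\le j\le i$. The bound \eqref{eq:pigeon} is at most $e/i$. Put $B_i=\{\beta\}$.
\item For Part 2, suppose that a nondegenerate compact interval $B_{i-1}$ is given. Let $\tau_j$ run through the powers of $1/4$ of the form $(L_n/n)^{1/(2\beta_j+1)}$ with $\beta_j\in B_{i-1}$, and take $A_j=\alpha_i\tau_j^{\beta_j}=\alpha_i(L_n/(n\tau_j))^{1/2}$. Then $M\ge c_i\log n$ and $\exp(4nA_j^2\tau_j)\le(\log n)^{1/4}$, so \eqref{eq:pigeon} is at most $e/i$ for large $n$. Let $B_i\subset B_{i-1}$ be a nondegenerate compact interval of length at most $1/\log n$ that contains the selected $\beta_j$. For every $\beta\in B_i$, both $(\tau^{(i)})^\beta$ and $(L_n/n)^{\beta/(2\beta+1)}$ are within a factor $e$ of $A^{(i)}/\alpha_i$.
\end{itemize}
In both cases the candidate heights tend to $0$ uniformly as $n\to\infty$. By the assumption on $(\ell_n)$, we can therefore take $n_i$ so large that $A^{(i)}\le A^{(i-1)}/(12n_{i-1})$ when $i\ge2$, and
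\begin{equation}\label{eq:height}
i\,(\ell_{n_i}/n_i)^{\beta/(2\beta+1)}\le A^{(i)}\le e\,\alpha_i(\tau^{(i)})^\beta\qquad\text{for all }\beta\in B_i .
\end{equation}

Let $\beta\in\bigcap_iB_i$, $r=\lfloor\beta\rfloor$ and $f=\lim_ig_i$. By \eqref{eq:height}, the limit exists in $C^r[0,1]$, and for $|y-z|\le t$,
\[
t^{r-\beta}|f^{(r)}(y)-f^{(r)}(z)|\le C\sum_i\alpha_i\,(\tau^{(i)}/t)^{\beta-r}\min(1,t/\tau^{(i)}).
\]
The term of index $i$ is at most $\alpha_i$ and tends to $0$ with $t$, so $f$ satisfies $(A'1)$. Moreover $\|f-g_i\|_\infty\le A^{(i)}/(6n_i)$. Hence the laws of a sample of size $n_i$ under $f$ and under $g_i$ are within $A^{(i)}$ in total variation, and
\[
\PP_f\big(|\hat f_{n_i}(x)-f(x)|\ge A^{(i)}/6\big)\ge1-(e/i)^{1/2}-A^{(i)}\to1 .
\]
The left inequality in \eqref{eq:height} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{th:adapt}}
Let $L_n=\log\log n$ and $H_n=(L_n/n)^{1/(2\beta+1)}$, and let $a_n$ be the smallest $a\in\mathcal A_l$ with $h_{n,a}\le H_n$. Since $n^{2^{-l}}<16$, we have $H_n/16\le h_{n,a_n}\le H_n$ for large $n$. Thus $a_n$ is admissible, and it tends to $a_*=2/(2\beta+1)$ in the interior and to $a_*=1/(2\beta+1)$ at the edges. For large $n$, all recursions with $a\ge a_n$ satisfy \eqref{eq:H} with $\Gamma=2$ and $4\theta=a_*/2$, and $d_k/h_{k,a}$ is bounded away from $0$ and $\infty$. The estimates below are therefore uniform over the admissible $a\ge a_n$. Write $v=(nh_{n,a})^{-1}\le(\log n)^{-2}$ and $s^2=\E S_{n,a}^2(x)$.

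We have $\pi_{k,n}\le2k/n$ for $k\ge N_l$, and $\pi_{0,n}=\pi_{N_l,n}\le2n^{-1/2}$. Also $h_{k,a}^\beta\le h_{k,a_n}^\beta=k^{-\nu_n}$, where $\nu_n\to\beta/(2\beta+1)<1$. As $N_l\to\infty$, \eqref{eq:bias} gives
\[
|Bias[f_{n,a}(x)]|\le Cn^{-1/2}+\frac{o(1)}n\sum_{k=1}^nk^{-\nu_n}=o(H_n^\beta).
\]
Since $H_n^\beta=(L_n/(nH_n))^{1/2}\le(L_nv)^{1/2}$, the bias is at most $R_{n,a}/3$ in absolute value for large $n$.

By \eqref{eq:xi}, $|\xi_{k,n}|\le Cv$ and $s^2\le Cv$. Hence $Var[S_{n,a}^2(x)]\le Cv^3$, and
\[
\PP\big(|S_{n,a}^2(x)-s^2|>v/2\big)\le Cv\le C(\log n)^{-2}.
\]
Put $t=2[L_n(s^2+v/2)]^{1/2}$, which tends to $0$ uniformly. For large $n$, Bernstein's inequality gives
\[
\PP\big(|f_{n,a}(x)-\E f_{n,a}(x)|>t\big)\le2\exp\Big(-\frac{t^2}{2(s^2+Cvt)}\Big)\le2e^{-2L_n}=2(\log n)^{-2}.
\]
Outside these two events, $t\le2R_{n,a}/3$, so $f(x)\in\mathcal J_{n,a}$; moreover $R_{n,a}\le C(L_nv)^{1/2}$. The set $\mathcal A_l$ has at most $\log_2n$ elements. With probability $1-O(1/\log n)$, these properties therefore hold for all admissible $a\ge a_n$. In that case $\hat a\le a_n$, both $f_n^*(x)$ and $f(x)$ belong to $\mathcal J_{n,a_n}$, and
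\[
|f_n^*(x)-f(x)|\le2R_{n,a_n}\le CH_n^\beta .
\]
This proves the theorem.\qed

\end{document}
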